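# The Cost of Finding the First $k$ Features of a Sparse Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## 1 Sparse SVM in Primal and Dual Form

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ be samples with labels $y_i\in\{-1,+1\}$, where both labels occur. Write $\mathbf f_j\in\mathbb R^n$ for the $j$-th feature, $\hat{\mathbf f}_j=\operatorname{diag}(\mathbf y)\mathbf f_j$, and $x_+=\max(x,0)$. For $\lambda>0$, the sparse support vector machine (SVM) studied by Zhao and Liu [19] is

$$\min_{\mathbf w,b}\ \frac12\sum_{i=1}^n\big(1-y_i(\mathbf w^\top\mathbf x_i+b)\big)_+^2+\lambda\|\mathbf w\|_1. \tag{1}$$

Put $\alpha_i=(1-y_i(\mathbf w^\top\mathbf x_i+b))_+$. Sample $i$ is a *support vector* if $\alpha_i>0$. The pair $(\mathbf w,b)$ is optimal exactly when

$$\mathbf y^\top\boldsymbol\alpha=0,\qquad |\hat{\mathbf f}_j^\top\boldsymbol\alpha|\le\lambda\ \text{ for all }j,\qquad \hat{\mathbf f}_j^\top\boldsymbol\alpha=\lambda\operatorname{sign}(w_j)\ \text{ if }w_j\ne0. \tag{2}$$

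The dual solution $\boldsymbol\theta=\boldsymbol\alpha/\lambda$ is the projection of $\mathbf 1/\lambda$ onto the polyhedron

$$\{\boldsymbol\theta:\ \boldsymbol\theta\ge\mathbf 0,\ \ \mathbf y^\top\boldsymbol\theta=0,\ \ |\hat{\mathbf f}_j^\top\boldsymbol\theta|\le1\text{ for all }j\}. \tag{3}$$

Hence $\boldsymbol\alpha(\lambda)$ is unique and continuous in $\lambda$. Comparison with $(\mathbf w,b)=(\mathbf 0,0)$ gives $\|\boldsymbol\alpha\|_2^2\le n$, so $\|\boldsymbol\alpha\|_1\le n$. The *bias-free* model fixes $b=0$ and drops the constraint involving $\mathbf y$.

## 2 The First $k$ Features to Enter the Model

The *entry value* of feature $j$ is

$$\Lambda_j=\sup\{\lambda>0:\ |\hat{\mathbf f}_j^\top\boldsymbol\alpha(\lambda)|=\lambda\},$$

with $\sup\emptyset=0$. The *first $k$ features* are those with the $k$ largest entry values, with ties broken by index. Taking the first few features of a path is a common way to select features, for example in stability selection [12].

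Zhao and Liu [19, Sections 4–5] find the first feature in closed form, from the class sizes and class sums. This takes $O(mn)$ operations, as does their screening rule. We determine how far this can be extended. For fixed $k$ we prove the following bounds, where SETH is the Strong Exponential Time Hypothesis.

| Problem | Upper bound | Lower bound |
|---|---|---|
| $k=2$ | $O(mn+n\log n)$ | $\Omega(n\log n)$ operations and $\Omega(mn)$ bits of communication, unconditionally |
| $k=3$ | $O(mn^2+n^3\log n)$ | $(mn^2)^{1-o(1)}$ under SETH |
| $k\ge4$ | $O((m+\log n)\,n^{k})$ | $(mn^{k-1})^{1-o(1)}$ under SETH |
| $k\ge3$, bias-free | $O((m+\log n)\,n^{k-1})$ | $(mn^{k-1})^{1-o(1)}$ under SETH |

So near-linear cost extends to the second feature and, under SETH, to no later one. The exponents match for $k=3$ when $m\ge n$, and for every $k$ in the bias-free model. With a bias and $k\ge4$, a gap of a factor $n$ remains. The lower bound also applies to any safe rule that keeps the first $k$ features and discards a fixed fraction of all features (Corollary 5.5). These are worst-case statements, and the hard data sets are ill-conditioned.

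The difficulty comes from the constraint $\boldsymbol\theta\ge\mathbf 0$, which the screening region of [19] does not use. Without it, (3) is the dual feasible set of a Lasso. The first $k$ features of a Lasso cost $O(mn)$ for every fixed $k$ (see [5, 10] and Section 5.4).

Rosset and Zhu [14] gave a path-following method for losses such as that in (1). Exponentially long paths are known for the $L_2$-regularized SVM [7] and the Lasso [10]. In those examples the dimension grows with $n$, and the bound applies to algorithms that report the whole path. Here the output is only $k$ indices. Later screening rules [13, 18] treat one value of $\lambda$ at a time. We know of no earlier lower bound for finding the first $k$ features.

## 3 The Relationship between the Full and the Restricted Problem

For a set $S$ of features, let $\boldsymbol\alpha^S(\lambda)$ be the solution when only the features in $S$ are present. For $j\notin S$, define

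$$\Lambda_j^S=\sup\{\lambda>0:\ |\hat{\mathbf f}_j^\top\boldsymbol\alpha^S(\lambda)|\ge\lambda\}.$$

**Proposition 3.1.** *Let $\Lambda^*=\max_{j\notin S}\Lambda_j$. Then $\boldsymbol\alpha^S(\lambda)=\boldsymbol\alpha(\lambda)$ for all positive $\lambda\ge\Lambda^*$. Moreover $\max_{j\notin S}\Lambda^S_j=\Lambda^*$, and the two maxima are attained by the same features.*

*Proof.* For $\lambda>\Lambda^*$, the constraints outside $S$ are slack, so removing them does not change the projection. Thus $\boldsymbol\alpha^S=\boldsymbol\alpha$ there, and $\Lambda_j^S\le\Lambda^*$. This settles the case $\Lambda^*=0$. Otherwise continuity gives $\boldsymbol\alpha^S(\Lambda^*)=\boldsymbol\alpha(\Lambda^*)$. Each of the conditions $\Lambda_j=\Lambda^*$ and $\Lambda_j^S=\Lambda^*$ is then equivalent to $|\hat{\mathbf f}_j^\top\boldsymbol\alpha(\Lambda^*)|=\Lambda^*$. ∎

## 4 Lower Bounds Based on the Restricted Path

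Let $d=k-1$ and $S=\{1,\dots,d\}$. We build data on which the restricted solution, after rescaling, passes close to every point of a $d$-dimensional grid. Each of $M$ *candidate* features enters early only if some grid point passes a prescribed test. A final *sentinel* feature enters if no candidate has done so.

The tests are given as functions on $\mathbb R^d$,

$$F_c(\mathbf z)=\sum_{l=1}^{n_0}\beta_{cl}\,(t_l-\mathbf a_l^\top\mathbf z)_+,\qquad c=1,\dots,M, \tag{4}$$

together with integers $N\ge1$ and $K\ge\max(10,N+1,n_0)$. Each $\mathbf a_l$ is a nonzero vector of nonnegative integers, and

$$\|\mathbf a_l\|_1\le K,\qquad 0\le t_l\le K,\qquad |\beta_{cl}|\le K.$$

We distinguish two cases.

- **Yes:** there are $c$ and $\mathbf z^*\in\{1,\dots,N\}^d$ with $F_c\ge1+1/K$ on the cube $\mathbf z^*+[0,1/K]^d$.
- **No:** $|F_c|\le1-1/K$ on all of $\mathbb R^d$, for every $c$.

### 4.1 Constructing the Data Set

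We describe the data by *rows* $\mathbf r$, each contributing $\frac12(1-\mathbf r^\top\mathbf w)_+^2$ to the loss. We call $1-\mathbf r^\top\mathbf w$ the *residual* of the row. At the end, each row becomes two samples, $(\mathbf r,+1)$ and $(-\mathbf r,-1)$. The loss in (1) is then even and convex in $b$, so $b=0$ is optimal. Problem (1) at $2\lambda$, with or without the bias, therefore reduces to the row problem at $\lambda$. The classes are balanced and all features have mean zero.

There will be $O(n_0+dN+d\log K)$ rows. Both cases persist when $K$ grows, so we may assume that there are at most $K$ rows. Set

$$\eta=K^{-20},\qquad z_j=(w_j-1)/\eta^j\quad(j=1,\dots,d).$$

On $S$ we use the penalty $\lambda(|w_1|+\sum_{j=2}^d\eta^j|w_j|)$. Multiplying column $j$ by $\eta^{-j}$, for $2\le j\le d$, converts it to the ordinary penalty.

Let $g$ be the continuous piecewise linear function that vanishes outside $(0,N+1)$, has knots $0$, $N+1$, $i$ and $i+1/K$, and satisfies

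$$g(i)=-K^3,\qquad g(i+1/K)=K^3\qquad(i=1,\dots,N).$$

If $\Delta_t$ is the jump of its slope at the knot $t$, then $g(x)=\sum_t\Delta_t(t-x)_+$ and $|\Delta_t|\le K^5$. We will make $g(z_j)$ drive $z_{j+1}$. Multiplying oscillations by composing sawtooth maps is an idea used by Telgarsky [17]. Placing each new variable on a much smaller scale is an idea used by Mairal and Yu [10].

On the columns in $S$ there are three kinds of rows.

**Anchor rows.** These are $\frac12\mathbf e_1$ and, for each $j\ge2$, the rows $\frac35\mathbf e_j$ and $-\frac15\mathbf e_j$.

**Driver rows.** For each level $j<d$ and each knot $t$ of $g$, take the row $(1-\eta\Delta_t-\eta^jt)\,\mathbf e_j+\eta\Delta_t\,\mathbf e_{j+1}$. Its residual is

$$\eta^j\,(t-z_j+e),\qquad e=(\eta\Delta_t+\eta^jt)z_j-\eta^2\Delta_tz_{j+1}. \tag{5}$$

**Test rows.** For each $l$, let $Q_l=t_l+\sum_ja_{lj}\eta^{-j}$, and let $\sigma_l$ be $1/Q_l$ rounded down to a multiple of $\eta^{2d+2}$. Take the row $\sigma_l\sum_ja_{lj}\eta^{-j}\mathbf e_j$. Its residual is

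$$\sigma_l\,(t_l'-\mathbf a_l^\top\mathbf z),\qquad t_l'=t_l+1/\sigma_l-Q_l. \tag{6}$$

Since $Q_l\le2K\eta^{-d}$, we have $0\le t_l'-t_l\le2\eta^{2d+2}Q_l^2\le\eta$.

Candidate $c$ has the entry $\beta_{cl}/(4\sigma_l)$, rounded to a multiple of $\eta$, on test row $l$. It is zero elsewhere. Finally we add one row that is zero except for the entry

$$\lambda_0=\frac14-\frac1{8K}$$

in the sentinel column. The sentinel is zero on all other rows.

### 4.2 Tracing the Restricted Path

**Lemma 4.1.** *Let $\lambda=\frac14-\eta s$ with $|s|\le K^3$. The problem restricted to $S$ has a unique solution, and $w_j\ge\frac12$ for all $j\in S$. As $s$ varies, $z_1$ takes every value in $[0,K]$, and $\mathbf z$ visits every cube $\mathbf z^*+[0,1/K]^d$ with $\mathbf z^*\in\{1,\dots,N\}^d$.*

*Proof.* Consider the box $-K^4\le z_j\le K^6$, $j\in S$. On it $|w_j-1|\le K^{-14}$, so the objective $\Phi$ is differentiable. The anchor rows make it strongly convex there. We first show that on the box

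$$\eta^{-j}\frac{\partial\Phi}{\partial w_j}=\kappa_jz_j-g_j-U_j+\epsilon_j,\qquad U_j\ge0,\quad|\epsilon_j|\le1, \tag{7}$$

where $\kappa_1=\frac14$ and $g_1=s$, while $\kappa_j=\frac25$ and $g_j=g(z_{j-1})$ for $j\ge2$.

The anchors and the penalty contribute $z_1/4-s$ for $j=1$, and $2z_j/5+\lambda$ for $j\ge2$. In (5) we have $|e|\le3\eta K^{11}$. The drivers of level $j-1$ therefore contribute $-\sum_t\Delta_t(t-z_{j-1}+e)_+$, which is within $3\eta K^{17}$ of $-g(z_{j-1})$. The remaining rows are the drivers of level $j$ and the tests with $a_{lj}\ge1$. Their entries in column $j$ lie in $[0,2]$ and $[0,1]$, respectively. Calling their total contribution $-U_j$ gives (7).

Next we show that the minimizer over the box is interior. If $z_j=-K^4$, then (7) is at most $-K^4/4+K^3+1<0$. If $z_j=K^6$, every test with $a_{lj}\ge1$ has $\mathbf a_l^\top\mathbf z\ge K^6-K^5>t_l'$, and every driver of level $j$ has a negative residual. Then $U_j=0$ and (7) is positive. So the minimizer is interior. It is therefore the unique global minimizer, it depends continuously on $s$, and (7) vanishes at it.

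At this minimizer, two implications hold:

$$g_j=K^3\ \Longrightarrow\ z_j>K,\qquad\qquad g_j=-K^3\ \text{ and }\ z_1,\dots,z_{j-1}\ge0\ \Longrightarrow\ z_j<0. \tag{8}$$

The first follows from $\kappa_jz_j\ge K^3-1$. For the second, suppose that also $z_j\ge0$, and bound the terms of $U_j$.

- A driver of level $j$ contributes at most $2(K+1)$.
- A test whose last nonzero coordinate is $j$ has $\sigma_l\le\eta^j$ and $\mathbf a_l^\top\mathbf z\ge0$. It contributes at most $K+1$.
- A test with a later nonzero coordinate has $\sigma_l\le\eta^{j+1}$. It contributes at most $\eta(K+1+K^5)\le1$.

Thus $U_j\le2K(K+1)<K^3-1$, so (7) is positive. This contradiction proves (8).

Now fix $\mathbf z^*$ and let $I_0=[-K^3,K^3]$. Suppose that $I_{j-1}$ is a closed interval of values of $s$ with two properties: $z_i\in[z_i^*,z_i^*+1/K]$ on it for all $i<j$, and $g_j$ takes the values $\pm K^3$ at its two ends. By (8), $z_j$ is negative at one end and exceeds $K$ at the other.

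By continuity there is a closed subinterval $I_j$ on which $z_j$ stays in $[z_j^*,z_j^*+1/K]$ and takes the two extreme values at the ends. There $g(z_j)=\pm K^3$, so the induction continues. Every $s\in I_d$ gives a point of the cube. The step $j=1$ also proves the claim about $z_1$. ∎

### 4.3 Computing the Entry Order

For every $\lambda>0$, let $\mathbf z$ correspond to a solution of the restricted problem. By (6) and $\|\boldsymbol\alpha^S\|_1\le K$,

$$\big|\hat{\mathbf f}_c^\top\boldsymbol\alpha^S-F_c(\mathbf z)/4\big|\le\eta K^2\ \text{ for each candidate }c,\qquad \hat{\mathbf f}_{\rm sentinel}^\top\boldsymbol\alpha^S=\lambda_0. \tag{9}$$

In particular $\Lambda^S_{\rm sentinel}=\lambda_0$.

In the No case, (9) gives $\Lambda_c^S\le\frac14-\frac1{4K}+\eta K^2<\lambda_0$. By Proposition 3.1, the sentinel enters at $\lambda_0$, strictly before every candidate, and $\boldsymbol\alpha(\frac14)=\boldsymbol\alpha^S(\frac14)$. Lemma 4.1 and (2) then give $\Lambda_j\ge\frac14$ for $j\in S$. So the first $k$ features are $S$ and the sentinel.

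In the Yes case, Lemma 4.1 provides a $\lambda$ with $|\lambda-\frac14|\le\eta K^3$ at which some candidate satisfies

$$\hat{\mathbf f}_c^\top\boldsymbol\alpha^S\ge\tfrac14+\tfrac1{4K}-\eta K^2>\lambda>\lambda_0.$$

By Proposition 3.1, a candidate enters strictly before the sentinel.

Features are usually standardized before they are ranked, so we also equalize their norms. Pass to the ordinary penalty. All entries have a common denominator of size $K^{O(d)}$. Multiply the data by twice this denominator, which only rescales $\lambda$ and $\mathbf w$ and makes all entries even integers.

Now add $J$ pairs of rows with the entry $H$ in column 1. Choose the integer $H=K^{O(d)}$ larger than every column norm, and so large that $Hw_1\ge1$ for the rescaled solutions of Lemma 4.1. The squared norm of any other column falls short of that of column 1 by an even integer. Half of this integer is a sum of at most $J$ squares for a suitable $J=O(d\log K)$, because every power of two is a sum of at most two squares. Put each square root in both rows of one pair. Use positive signs for columns in $S$, and opposite signs for all other columns.

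The solutions of Lemma 4.1 have zero loss on the new rows, so they remain optimal. The two rows of a pair agree on $S$, so their contributions to (9) cancel for every $\lambda$. The argument above is therefore unchanged. We have proved the following theorem.

**Theorem 4.2.** *From the functions (4) one can build, in time $mn\cdot\operatorname{poly}(d,\log K)$, a data set with $m=k+M$ features and $n=O(n_0+dN+d\log K)$ samples. Its first $k$ features are $S$ and the sentinel in the No case, and form a different set in the Yes case. The classes are balanced, and the features are centered and have equal norms. The entries are integers of $O(d\log K)$ bits. The entry order is the same with and without the bias.*

### 4.4 Encoding Constraints on a Grid

A *grid problem* consists of an integer $N$, nonzero vectors $\mathbf a_1,\dots,\mathbf a_R\in\mathbb Z_{\ge0}^d$, and sets $T_{c,i}\subseteq\{1,\dots,AN\}$ for $c\le M$ and $i\le R$. Here $A=\max_i\|\mathbf a_i\|_1$. For $i\le d$ we require $\mathbf a_i=\mathbf e_i$ and $T_{c,i}=\{1,\dots,N\}$. A *solution* is a pair $(c,\mathbf z^*)$ with $\mathbf a_i^\top\mathbf z^*\in T_{c,i}$ for all $i$.

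We count satisfied constraints with narrow spikes, as Froese et al. [6] do in their $n^{\Omega(d)}$ lower bound for ReLU networks. Let $\omega=1/(2A)$ and

$$\tau(x)=(1-|x|/\omega)_+=\frac{(\omega-x)_+-2(-x)_++(-\omega-x)_+}{\omega},$$

$$F_c(\mathbf z)=\frac1{R-1/2}\sum_{i=1}^R\ \sum_{v\in T_{c,i}}\tau(\mathbf a_i^\top\mathbf z-v).$$

These functions have the form (4) with $n_0=3RAN$. Take $K=10RA^2N$. Each inner sum lies in $[0,1]$, since its spikes do not overlap.

If $(c,\mathbf z^*)$ is a solution, each inner sum is at least $1-2A^2/K$ on $\mathbf z^*+[0,1/K]^d$. There $F_c\ge(R-\frac14)/(R-\frac12)\ge1+1/K$, which is the Yes case.

Conversely, suppose that the double sum exceeds $R-1$ at some $\mathbf z\in\mathbb R^d$. Then every inner sum is positive. The first $d$ of them give a grid point $\mathbf z^*$ with $\|\mathbf z-\mathbf z^*\|_\infty<\omega$. For each $i$, some $v\in T_{c,i}$ then satisfies $|\mathbf a_i^\top\mathbf z^*-v|<(A+1)\omega\le1$. Both numbers are integers, so $(c,\mathbf z^*)$ is a solution. A grid problem without a solution therefore has $0\le F_c\le(R-1)/(R-\frac12)\le1-1/K$, which is the No case.

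**Corollary 4.3.** *Deciding whether a grid problem has a solution reduces to finding the first $k=d+1$ features of a data set as in Theorem 4.2, with $m=k+M$ and $n_0=3RAN$.*

### 4.5 The Case: $k\ge3$

We use SETH [8] in its randomized form. It states that for every $\delta>0$ there is a $q$ such that no algorithm decides $q$-SAT on $\nu$ variables in time $O(2^{(1-\delta)\nu})$. We encode assignments by residues. This device goes back to Stockmeyer and Meyer [16], and Chen [3] used Chinese remaindering for geometric lower bounds under SETH.

Fix $d\ge2$, a rational $\gamma\ge0$ and $\varepsilon\in(0,1]$. Take a $q$-CNF formula on $\nu$ variables. Choose a constant integer $B\ge2q(d+\gamma)/\varepsilon$, and put

$$\ell=\left\lceil\frac{\nu}{(d+\gamma)B}\right\rceil.$$

Form $d$ groups, each consisting of $B$ blocks of at most $\ell$ variables, so that at most $\gamma B\ell$ variables are left over. The candidates $c$ are the assignments of the leftover variables. Thus $M\le2^{\gamma B\ell}$.

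Give the $dB$ blocks the moduli

$$p_i=1+(dB)!\,(2^\ell+i),\qquad i=1,\dots,dB.$$

A prime dividing two of them would divide $(dB)!$, and hence $1$. So they are pairwise coprime, and $2^\ell\le p_i=O(2^\ell)$. Let $N$ be the largest product of the moduli of one group, so that $2^{B\ell}\le N=O(2^{B\ell})$. An integer $z_j$ assigns to block $i$ of group $j$ the last $\ell$ bits of $z_j\bmod p_i$. By the Chinese remainder theorem, every assignment of the blocks arises from a point of $\{1,\dots,N\}^d$.

Consider a clause. Let $P_j$ be the product of the moduli of the blocks of group $j$ that it meets. Put

$$P=\prod_jP_j=O(2^{q\ell}),\qquad\mathbf a=(P/P_1,\dots,P/P_d).$$

Then $\mathbf a^\top\mathbf z\equiv(P/P_j)z_j\pmod{P_j}$, and $P/P_j$ is invertible modulo $P_j$. So $c$ and the single integer $\mathbf a^\top\mathbf z$ determine every variable of the clause. For each $c$, take as the set of this clause the values in $\{1,\dots,AN\}$ that decode to an assignment satisfying it.

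The resulting grid problem has a solution exactly when the formula is satisfiable. It has $R=O(\nu^q)$ and $A=O(2^{q\ell})$. Corollary 4.3 gives a data set with

$$N\le n\le2^{(B+q)\ell}\operatorname{poly}(\nu),\qquad m\le k+n^\gamma,$$

built in time $n^{1+\gamma}\operatorname{poly}(\nu)$. Suppose that its first $k$ features can be found in time $O(n^{d+\gamma-\varepsilon})$. Since $d-\varepsilon\ge1$, the formula is then decided in time

$$2^{(1+q/B)(1-\varepsilon/(d+\gamma))\nu}\operatorname{poly}(\nu)\ \le\ 2^{(1-\varepsilon/(2d+2\gamma))\nu}\operatorname{poly}(\nu).$$

The saving in the exponent does not depend on $q$, which contradicts SETH. This proves the main lower bound.

**Theorem 4.4.** *Fix $k\ge3$, a rational $\gamma\ge0$ and $\varepsilon>0$. Under SETH, no algorithm finds the set of the first $k$ features in time $O(n^{k-1+\gamma-\varepsilon})$ on data sets with $m\le k+n^\gamma$. This holds with or without the bias. It holds even for balanced classes and centered features of equal norm whose entries are integers of $O(\log n)$ bits.*

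For example, finding the first three of only four features takes time $n^{2-o(1)}$.

**Corollary 4.5.** *Finding the first $k$ features is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis, it has no algorithm with running time $\phi(k)(mn)^{o(k)}$ for a computable function $\phi$.*

*Proof.* Take a graph on $\{1,\dots,N\}$. For $i<j\le d$, use the vector $\mathbf e_i+N\mathbf e_j$ with the set $\{x+Nx':\{x,x'\}\text{ is an edge}\}$. The solutions of this grid problem are the $d$-cliques, and the reduction takes time polynomial in $N$ and $d$. Clique is W[1]-hard and, under the hypothesis, has no $\phi(d)N^{o(d)}$ algorithm [2]. ∎

### 4.6 The Case: $k=2$

If two parties share the samples and the entries have $O(\log n)$ bits, the closed form of [19] finds the first feature with $O(m\log n)$ bits of communication. No comparable summary determines the second feature.

**Theorem 4.6.** *Let $m\ge3$.*

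*(a) If the samples are split between two parties, a bounded-error protocol for the first two features needs $\Omega(mn)$ bits, even for entries of $O(\log n)$ bits.*

*(b) An algebraic computation tree for the first two features has depth $\Omega(n\log n)$.*

*Proof.* In both parts $d=1$, and we omit the rows that equalize the norms.

(a) Take the grid problem with $R=3$, all $\mathbf a_i=1$ and $M=m-2$. One party holds the sets $T_{c,2}$ and the other holds the sets $T_{c,3}$. Each can build its own test rows, and the other rows are fixed. There is a solution exactly when $T_{c,2}\cap T_{c,3}\ne\emptyset$ for some $c$. This is set disjointness on $MN=\Theta(mn)$ elements, which needs $\Omega(MN)$ bits [9].

(b) For $\mathbf v\in[1,N]^N$, let $F(z)=\frac23\sum_i\tau(z-v_i)$ with $\omega=\frac12$. Without the rounding steps, which serve only to produce integers, the data set is computed from $\mathbf v$ in $O(N)$ operations. Any further features are set to zero.

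Let $W$ be the set of $\mathbf v$ for which the answer is feature 1 and the sentinel. Every permutation of $(1,\dots,N)$ is a No case, so it lies in $W$. If $v_i=v_j$ with $i\ne j$, then $F(v_i)\ge\frac43$, and the path passes through $z_1=v_i$ by Lemma 4.1. The argument for the Yes case gives $\mathbf v\notin W$. So $W$ has at least $N!$ connected components. By Ben-Or's theorem [1], deciding membership in $W$ needs depth $\Omega(\log N!-N)$. ∎

## 5 Upper Bounds Based on the Support Vectors

We count arithmetic operations, and constants may depend on $k$. We make no general position assumption. On integer inputs of $O(\log n)$ bits, all intermediate numbers are rationals of $O(\log n)$ bits, so the bounds are comparable with Theorem 4.4.

### 5.1 Computing the Changes of the Support Vectors

Fix a set $S$ of $d$ features. The restricted problem has $D=d+1$ variables, or $D=d$ in the bias-free model. Let $H_i\subseteq\mathbb R^D$ be the set where $y_i(\mathbf w^\top\mathbf x_i+b)=1$. Let $Z_i$ be the set of $\lambda>0$ at which some optimal solution lies on $H_i$, and put

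$$E(S)=n+\sum_{i=1}^n(\text{number of connected components of }Z_i).$$

On $Z_i$ we have $\alpha_i^S=0$. Optimal solutions are locally bounded in $\lambda$, so by taking limits, every positive boundary point of $\{\lambda:\alpha^S_i>0\}$ lies in $Z_i$. Hence sample $i$ joins or leaves the support vectors only at endpoints of components of $Z_i$. There are $O(E(S))$ such changes in total.

The arrangement of the hyperplanes $H_i$ has $O(n^D)$ faces and incidences, and it can be built in $O(n^D+n\log n)$ operations [4]. On each closed face, $\boldsymbol\alpha$ is affine in $(\mathbf w,b)$. After coincident hyperplanes are merged, the coefficients in (2) can be updated in constant time between adjacent cells.

For a given face and sign pattern of $\mathbf w$, conditions (2) define a polyhedron in $(\mathbf w,b,\lambda)$. Its projection to the $\lambda$-axis is an interval. Each $H_i$ is covered by $O(n^{D-1})$ closed facets, so $Z_i$ is a union of $O(n^{D-1})$ intervals.

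Linear programs in fixed dimension take linear time [11]. So all these intervals within $[0,\lambda_{\max}]$, where $\lambda_{\max}=\max_j\Lambda_j$, are found in $O(n^D)$ operations. Sorting them gives the sets $Z_i$. The intervals of the full-dimensional cells give an optimal solution for any $\lambda$, by binary search and interpolation between endpoint solutions. One such query decides whether $\alpha_i^S>0$ on a given gap of $Z_i$.

**Proposition 5.1.** *We have $E(S)=O(n^D)$, and all changes of the support vectors can be listed in order in $O(n^D\log n)$ operations.*

For $d\le2$ we now show that the bias does not add a factor $n$ to $E(S)$. We use a normalization similar to that of the $\nu$-SVM [15]. An optimal solution with $\mathbf w=\mathbf 0$ has $|b|<1$ and lies on no $H_i$. For an optimal solution with $\mathbf w\ne\mathbf 0$, put

$$\mathbf v=\frac{\mathbf w}{\|\mathbf w\|_1},\qquad h_i=y_i\mathbf x_i^\top\mathbf v,\qquad p_\pm=\frac{1\mp b}{\|\mathbf w\|_1},\qquad \xi_i=(p_{y_i}-h_i)_+=\frac{\alpha_i}{\|\mathbf w\|_1}.$$

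By (2), the $\xi_i$ have the same sum $\mu>0$ over each class.

Conversely, any pair $(\mathbf v,\mu)$ with $\mu>0$ determines $p_\pm$ and $\boldsymbol\xi$ continuously, through the equations $\sum_{y_i=\pm1}(p_\pm-h_i)_+=\mu$. The solution and its parameter are recovered by

$$\mathbf w=\frac{2\mathbf v}{p_++p_-},\qquad b=\frac{p_--p_+}{p_++p_-},\qquad\lambda=\frac{2\,\mathbf h^\top\boldsymbol\xi}{p_++p_-}. \tag{10}$$

Since $\mu(p_++p_-)=\|\boldsymbol\xi\|_2^2+\mathbf h^\top\boldsymbol\xi$, the denominator is positive whenever $\mathbf h^\top\boldsymbol\xi>0$. Finally, define

$$\mu_i(\mathbf v)=\sum_{j:\,y_j=y_i}(h_i-h_j)_+.$$

Sample $i$ is a support vector exactly when $\mu>\mu_i(\mathbf v)$. The solution lies on $H_i$ exactly when $\mu=\mu_i(\mathbf v)$.

### 5.2 The Case: $|S|=1$

By convexity, all nonzero optimal weights have the same sign $v$. The identity $\lambda\|\mathbf w\|_1=\boldsymbol\alpha^\top(\mathbf 1-\boldsymbol\alpha)$, which follows from (2), shows that $\mu$ is continuous in $\lambda$. By (10) it is also injective, and it tends to infinity as $\mathbf w\to\mathbf 0$. So $\mu$ increases with $\lambda$.

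As $\lambda$ decreases, sample $i$ therefore leaves at most once and never returns. By (2), the set $Z_i$ is nonempty exactly when $\mu_i(v)>0$ and $\mathbf h^\top\boldsymbol\xi>0$ at $\mu=\mu_i(v)$. Its only point is then given by (10). After each class is sorted by $h_i$, these quantities follow from prefix sums and binary search.

**Proposition 5.2.** *If $|S|=1$, then $E(S)=O(n)$, and the changes can be listed in $O(n\log n)$ operations.*

### 5.3 The Case: $|S|=2$

**Theorem 5.3.** *If $|S|=2$, each $Z_i$ has $O(n)$ components. Hence $E(S)=O(n^2)$, also with the bias.*

*Proof.* Each of the four vertices of the square $\|\mathbf v\|_1=1$ contributes at most one point to $Z_i$, by (10). Consider an open edge

$$\mathbf v(u)=(s_1(1-u),\,s_2u),\qquad 0<u<1,\quad s_1,s_2\in\{-1,+1\}.$$

On it each $h_j(u)$ is affine, with slope $c_j$. Each $\mu_j(u)$ is convex and piecewise linear, with fewer than $n$ kinks. Define

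$$G(u,\mu)=\sum_jc_j\,\xi_j(u,\mu)=s_2\hat{\mathbf f}_2^\top\boldsymbol\xi-s_1\hat{\mathbf f}_1^\top\boldsymbol\xi.$$

By (2) and (10), the pair $(u,\mu)$ gives an optimal solution for a positive $\lambda$ exactly when $G=0$ and $\mathbf h^\top\boldsymbol\xi>0$. This $\lambda$ is continuous in $(u,\mu)$. It therefore suffices to show that the two conditions cut $O(n)$ components out of the curve $\mu=\mu_i(u)>0$.

The curve has a nonincreasing part and a nondecreasing part. By the symmetry $u\mapsto1-u$, we treat only the second. Cut it at its kinks. For each $j$, also cut it wherever $\mu_j(u)=\mu_i(u)$ and the left derivative of $\mu_j$ is negative. There is at most one such point for each $j$, because $\mu_j$ is strictly decreasing up to that point. We obtain at most $2n+1$ open line segments.

*The function $G$ is convex on each segment.* Fix a point $(u_0,\mu_0)$ of a segment and one class, with threshold $p=p_\pm$. Within this class, let

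$$\mathcal A=\{j:h_j<p\},\qquad\mathcal B=\{j:h_j=p\}$$

at that point. The set $\mathcal A$ is nonempty, since $\mu_0>0$. For $j\in\mathcal B$ we have $\mu_j(u_0)=\mu_0$, so the left derivative of $\mu_j$ at $u_0$ is nonnegative. That derivative equals

$$\sum_{l\in\mathcal A}(c_j-c_l)+\sum_{l\in\mathcal B}\min(0,c_j-c_l)=\min_{\mathcal A\subseteq\mathcal C\subseteq\mathcal A\cup\mathcal B}\ \sum_{l\in\mathcal C}(c_j-c_l).$$

Hence $c_j\ge\bar c_{\mathcal C}$ for every $j\in\mathcal B$ and every such $\mathcal C$, where $\bar c_{\mathcal C}$ is the mean slope over $\mathcal C$.

Let $\xi_l^{\mathcal C}=p^{\mathcal C}-h_l(u)$ for $l\in\mathcal C$, and $\xi_l^{\mathcal C}=0$ otherwise, with $p^{\mathcal C}$ chosen to make the sum equal to $\mu$. This vector is affine in $(u,\mu)$. Summing over the class, and using that $\boldsymbol\xi$ and $\boldsymbol\xi^{\mathcal C}$ have the same sum there, we get

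$$\sum_lc_l(\xi_l-\xi_l^{\mathcal C})=\sum_{l\in\mathcal C}(c_l-\bar c_{\mathcal C})(h_l-p)_++\sum_{l\notin\mathcal C}(c_l-\bar c_{\mathcal C})\,\xi_l.$$

Near $(u_0,\mu_0)$, only indices in $\mathcal B$ contribute to the right side, so it is nonnegative. It is zero when $\mathcal C$ is the current support in the class. Thus the contribution of each class to $G$ is locally a maximum of affine functions. So $G$ is locally convex, and hence convex, along the segment.

The zero set of a convex function on a segment has at most two components. Including the cut points, the condition $G=0$ therefore leaves $O(n)$ intervals of the curve.

*The condition $\mathbf h^\top\boldsymbol\xi>0$ splits none of these intervals.* Put $\boldsymbol\pi=\boldsymbol\xi/\mu$ and $\rho=\mathbf h(u)^\top\boldsymbol\pi$. The vector $\boldsymbol\pi$ is the unique minimizer of $\mathbf h(u)^\top\boldsymbol\pi/\mu+\frac12\|\boldsymbol\pi\|_2^2$ over nonnegative vectors whose two class sums equal 1.

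Take two zeros $(u,\mu)$ and $(u',\mu')$ of $G$. Since $\mathbf c^\top\boldsymbol\pi'=0$, we have $\mathbf h(u)^\top\boldsymbol\pi'=\rho'$. Therefore

$$\rho/\mu+\tfrac12\|\boldsymbol\pi\|_2^2\le\rho'/\mu+\tfrac12\|\boldsymbol\pi'\|_2^2.$$

Adding the symmetric inequality gives $(\rho-\rho')(1/\mu-1/\mu')\le0$. So $\mu<\mu'$ implies $\rho\le\rho'$. If $\mu=\mu'$, both inequalities are equalities, so $\boldsymbol\pi=\boldsymbol\pi'$ and $\rho=\rho'$. Thus $\rho$ is nondecreasing along each interval, and the condition $\rho>0$ selects a subinterval. ∎

### 5.4 The Feature Ordering Algorithm

Between two consecutive changes, the set $\mathcal A$ of support vectors is fixed. On such an interval, (2) gives the optimality conditions of the Lasso on the samples in $\mathcal A$ and the features in $S$. Lasso residuals are unique and continuous in $\lambda$, so they agree with $\boldsymbol\alpha^S$ on $\mathcal A$ throughout the closed interval.

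These conditions and the correlation $\hat{\mathbf f}_j^\top\boldsymbol\alpha^S$ depend on the data only through a constant number of sums over $\mathcal A$. The largest $\lambda$ in the interval with $|\hat{\mathbf f}_j^\top\boldsymbol\alpha^S|\ge\lambda$ is therefore found by $2\cdot3^{|S|}$ linear programs of constant size.

**Algorithm 1.** Input: the data and $k$. Output: the first $k$ features.

1. Find $\lambda_{\max}$ and the first feature by the closed form of [19], or from $\boldsymbol\alpha=\mathbf 1$ in the bias-free model. Let $S$ consist of this feature.
2. While $|S|<k$:
   1. List the changes of the support vectors for $S$, using Proposition 5.2 if $|S|=1$ and there is a bias, and Proposition 5.1 otherwise.
   2. Go through the list in decreasing order of $\lambda$. Update the sums of every feature at each change, and compute $\Lambda_j^S$ for all $j\notin S$.
   3. Add the feature with the largest $\Lambda_j^S$ to $S$, breaking ties by index.
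3. Return $S$.

The algorithm is correct by Proposition 3.1, and Step 2.2 costs $O(m\,E(S))$. For the Lasso, $\mathcal A$ always contains all samples, so the same procedure costs $O(mn)$. For the sparse SVM, Propositions 5.1 and 5.2 and Theorem 5.3 give the following costs.

**Theorem 5.4.** *Algorithm 1 uses $O(mn+n\log n)$ operations for $k=2$, $O(mn^2+n^3\log n)$ operations for $k=3$, and $O((m+\log n)n^k)$ operations for any fixed $k$. In the bias-free model it uses $O((m+\log n)n^{k-1})$ operations for any fixed $k\ge2$.*

One could try to save time by screening features before running Algorithm 1. Such a step is subject to the same lower bound.

**Corollary 5.5.** *Fix $k\ge3$, an integer $m_0$, a rational $\gamma>0$, and $\varepsilon,\delta>0$. Under SETH, no rule running in time $O(n^{k-1+\gamma-\varepsilon})$ can, on every data set with $m_0\le m\le k+n^\gamma$, keep the first $k$ features and discard at least $\delta m$ features. In particular, no rule of cost $O(mn)$ can do so.*

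*Proof.* By Proposition 3.1, discarding features outside the first $k$ does not change the first $k$. Apply the rule $O(\log m)$ times to a data set from Section 4.5, until fewer than $m_0$ features remain. On these data $b=0$ is optimal, so the bias-free algorithm finishes in $O(n^{k-1}\log n)$ operations. The total time is $O(n^{k-1+\gamma-\varepsilon'})$ with $\varepsilon'=\min(\varepsilon,\gamma)/2$. By Section 4.5, this contradicts SETH. ∎
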